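# Covariance extension of low rank graphical models is undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A low rank graphical model describes a stationary process with a rank-deficient spectral density that is measured in white noise. Covariance extension under topology restrictions has been used to identify the full rank part of such a model. In this paper we ask whether it can be carried out for the whole model. Given finitely many covariance lags, the noise variance and a conditional independence graph, is there a rational model of rank $l$ that agrees with all of them? For $l=1$, an eigenvalue test decides the question. For $l=2$, we give an explicit criterion whenever the Toeplitz matrix of the hidden process is positive definite. When that matrix may be singular, we prove that the problem is undecidable for every fixed $l\ge2$, already with the lags $0$ and $1$. Consequently, no computable function of the number of nodes bounds the least order of a solution.

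## I. Introduction

The entries of a large vector time series are often driven by a few sources, so that its spectral density has a small rank $l$. After a permutation, such a process splits into a full rank subprocess $y_l$ of key nodes and a remainder

$$y_m(t)=H(z)y_l(t).$$

Cao, Lindquist and Picci developed the modeling and identification of these processes [2,3]. Cao and Li [1] added white measurement noise and called the result a low rank graphical model. They fit $y_l$ by covariance extension under a topology restriction, and then estimate $H(z)$ in a separate step with prescribed degrees.

For full rank processes, graphical covariance extension is well understood. Missing edges are zeros of the inverse spectral density [4]. If positive definite data with lags $0,\dots,n$ are to be matched on the diagonal and on the edges, a convex program returns an autoregressive model of order $n$ [5]. ARMA versions are given in [6,7]. Singular Toeplitz data without a graph are treated in [8,9].

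It is natural to ask for one extension problem that produces $y_l$ and $H(z)$ together, with the order determined by the data. To the best of our knowledge, the solvability of this problem has not been studied. We show that it is decidable for rank one and undecidable for every higher rank. For rank two, let $\lambda_{\min}$ be the least eigenvalue of the Toeplitz matrix of the measured lags, and let $\sigma^2$ be the noise variance. There are three cases.

| Case | Existence of a rank two model |
|---|---|
| $\lambda_{\min}<\sigma^2$ | Never |
| $\lambda_{\min}>\sigma^2$ | Exactly when the nodes split into two cliques and, if that split is unique, the lags between the cliques vanish (Theorem 3) |
| $\lambda_{\min}=\sigma^2$ | Undecidable (Theorem 4) |

The last case is the one that every rational low rank process produces once enough lags are taken.

Our reduction starts from Denef's theorem on Hilbert's tenth problem over $\mathbb R(z)$ [10]. It uses orthogonal representations of graphs [11], whose two-dimensional case for constant matrices is classified in [12]. Encoding arithmetic by configurations of vectors, with auxiliary parameters to obtain general position, follows the tradition of von Staudt and Mnëv [13]. Related encodings show hardness for static Gaussian conditional independence [14], which is nevertheless decidable, and undecidability for discrete conditional independence [15,16]. The difficulty specific to our problem is that every covariance must be written down before the solution of the encoded equation is known. We overcome it by showing that any solution can be filtered so as to match the same fixed data.

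The paper is organized as follows. Section II fixes the notation and Section III states the problem. Section IV treats rank one, and Section V treats rank two with nondegenerate data. Section VI proves undecidability, Section VII gives examples, and Section VIII concludes. Quoted results and a convexity lemma are collected in the Appendix.

## II. Notations and Preliminaries

**For rational functions.** Let $\mathbb F=\mathbb R(z)$, where $z$ is the forward shift. A prime denotes transposition, and $M^*(z)=M(z^{-1})'$. For constant complex matrices, the star is the conjugate transpose. Integrals are over $z=e^{\mathrm i\theta}$ with respect to $d\theta/2\pi$. By Lagrange interpolation, a real polynomial can take any prescribed complex values at finitely many points $e^{\mathrm i\theta}$ with $0<\theta<\pi$.

**For covariance lags.** A *density* is a continuous matrix function $\Phi\succeq0$ on the unit circle with $\Phi(e^{-\mathrm i\theta})=\overline{\Phi(e^{\mathrm i\theta})}$. Its lags are $R_j=\int\Phi e^{\mathrm ij\theta}$. Let $\mathcal L(p,n)$ be the space of lists $\mathcal R=(R_0,\dots,R_n)$ of real $p\times p$ matrices with $R_0$ symmetric, and write $\operatorname{lags}(\Phi)$ for the list of $\Phi$. The Toeplitz matrix $T(\mathcal R)$ has $(i,j)$ block $R_{j-i}$, where $R_{-j}=R_j'$. For $0<\theta<\pi$ and $\xi\in\mathbb C^p$, define the *atom*

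$$\mathcal A(\theta,\xi)=\big(\operatorname{Re}(\xi\xi^*e^{\mathrm ij\theta})\big)_{j=0}^{n}.$$

**For convex cones.** Finitely many vectors *surround* a point of a real vector space if they span the space and the point is a combination of them with strictly positive weights. This property survives small perturbations and positive rescalings of the vectors. The point is then interior to the cone they generate. Hence it belongs to every convex cone in that space whose closure contains the vectors.

**For graphs.** Graphs are simple and undirected. A *non-edge* is a pair of distinct nonadjacent nodes. The complement of $\mathcal G$ is denoted by $\bar{\mathcal G}$.

## III. Problem description

### A. Low rank graphical model

A *model of rank $l$* is a $p$-dimensional process

$$\zeta(t)=y(t)+e(t),\qquad y(t)=W(z)w(t),$$

where $W\in\mathbb F^{p\times l}$ is proper and stable, and $w,e$ are independent Gaussian white noises with covariances $I_l$ and $\sigma^2I_p$, $\sigma>0$. We allow $W$ to have rank less than $l$. The *order* of the model is the McMillan degree of $W$. The spectral density of $\zeta$ is

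$$\Phi=\sigma^2I+WW^*.$$

The *topology* of the model is the graph whose non-edges are the pairs $\{k,h\}$ with $[\Phi^{-1}]_{kh}\equiv0$. These are the pairs of entries that are conditionally independent given all other entries [4].

### B. Topology of the measurement process

For row vectors $g,f\in\mathbb F^{1\times l}$, put

$$\langle g,f\rangle=g(\sigma^2I+W^*W)^{-1}f^*. \tag{1}$$

**Lemma 1.** *Two distinct nodes are nonadjacent in the topology if and only if their rows of $W$ are orthogonal for (1). Moreover:*

*(a) nonzero pairwise orthogonal vectors are linearly independent over $\mathbb F$;*

*(b) within a two-dimensional subspace, any two vectors orthogonal to the same nonzero vector are parallel.*

*Proof.* The first statement follows from

$$\Phi^{-1}=\sigma^{-2}\big(I-W(\sigma^2I+W^*W)^{-1}W^*\big).$$

The matrix in (1) is positive definite on the circle, so $\langle g,g\rangle\neq0$ for $g\ne0$. This gives (a). It also shows that $\langle\cdot,g\rangle$ is a nonzero linear functional on any subspace containing $g$, which gives (b). ∎

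It is stated in [1, Theorem 1] that the block of $\Phi^{-1}$ belonging to $y_m$ is diagonal. By Lemma 1(a), this is possible only when $H$ has at most $l$ nonzero rows. The measurements of $y_m$ are conditionally independent given the hidden process $y_l$, but in general not given the remaining measurements. The topology of $\zeta$ therefore depends on the model. No result of [1] is used below.

### C. Low rank graphical covariance extension

When $\sigma^2$ is known, prescribing lags of $\zeta$ is equivalent to prescribing lags of $y$, since they differ only by $\sigma^2I$ at lag zero.

**Problem $\mathrm P_l$.** *Given $\sigma^2>0$, a list $\mathcal R\in\mathcal L(p,n)$ and a graph $\mathcal G$ on $p$ nodes, is there a model of rank $l$ such that*

$$\operatorname{lags}(WW^*)=\mathcal R,\qquad [\Phi^{-1}]_{kh}\equiv0\ \text{ for every non-edge }\{k,h\}\text{ of }\mathcal G\,?$$

In statements about algorithms, the input numbers are rational.

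Clearly $T(\mathcal R)\succeq0$ is necessary. We call the data *nondegenerate* if $T(\mathcal R)\succ0$. In a model of order $d$, the variables $y(0),\dots,y(n)$ are linear functions of the initial state and $w(0),\dots,w(n)$. Thus $\operatorname{rank}T(\mathcal R)\le d+l(n+1)$, and for $l<p$ the data are degenerate whenever $n+1>d/(p-l)$.

## IV. Covariance extension of rank one

This section uses the classical method of extending the shift operator; compare [8,9]. We include it to locate the threshold of undecidability.

Let $T(\mathcal R)\succeq0$ have rank $d$. Factor it as $Y'Y$, where $Y=[Y_0,\dots,Y_n]$ and $Y_j\in\mathbb R^{d\times p}$. By the Toeplitz structure, the rule $AY_j=Y_{j+1}$ for $j<n$ defines an isometry on the column span $\mathcal D$ of $Y_0,\dots,Y_{n-1}$. Set $A=0$ on $\mathcal D^\perp$.

**Theorem 2 (Rank one).** *The following are equivalent:*

*(a) some density has the lags $\mathcal R$;*

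*(b) $A$ has no eigenvalue of modulus one;*

*(c) $\mathcal R=\operatorname{lags}(WW^*)$ for a model of rank one and order at most $d$.*

*Problem $\mathrm P_1$ is solvable if and only if these conditions hold and every non-edge contains a node $k$ with $[R_0]_{kk}=0$.*

*Proof.* The case $d=0$ and the implication (c)⇒(a) are trivial.

(a)⇒(b). Let $\Psi$ be such a density. The map $\sum_jY_jv_j\mapsto\sum_jv_je^{\mathrm ij\theta}$ embeds $\mathbb C^d$ isometrically in $L^2(\Psi)$. On the complexification of $\mathcal D$, it turns $A$ into multiplication by $e^{\mathrm i\theta}$. An eigenvector of $A$ with a unimodular eigenvalue must lie in that subspace. But multiplication by $e^{\mathrm i\theta}$ has no eigenvector in $L^2(\Psi)$.

(b)⇒(c). The matrix $A$ is a stable partial isometry, so $\ker A\ne0$. Suppose $\dim\ker A\ge2$. Let $\Pi$ be the orthogonal projection onto $\ker A$, let $v$ be a real unit vector orthogonal to the range of $A$, and put

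$$f(\lambda)=\Pi(\lambda I-A)^{-1}v.$$

If $f$ is real at infinitely many points of the circle, then $f(\lambda)\equiv f(1/\lambda)$. In that case $f$ has no poles and vanishes at infinity, so $f=0$. In either case, some real unit vector $u\in\ker A$ is not a value of $f$ on the circle.

The partial isometry $\tilde A=A+vu'$ agrees with $A$ on $\mathcal D$, and its kernel is one dimension smaller. Suppose $\tilde Ax=\lambda x$ with $x\ne0$ and $|\lambda|=1$. Then $x\perp\ker\tilde A$, so $\Pi x=u(u'x)$. Also $x=(\lambda I-A)^{-1}v(u'x)$. Hence $u'x\ne0$ and $f(\lambda)=u$, a contradiction. Thus $\tilde A$ is stable.

After repeating this step, we may assume $I-AA'=bb'$ for a column $b$. The system $W=Y_0'(zI-A)^{-1}b$ has state covariance $I$. Its lags are $Y_0'A^jY_0=Y_0'Y_j=R_j$ for $j\le n$.

Finally, for $l=1$ two rows are orthogonal exactly when one of them is zero. The last assertion now follows from Lemma 1. ∎

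Condition (b) can be checked by Tarski's algorithm. Hence $\mathrm P_1$ is decidable, and so is every $\mathrm P_l$ restricted to complete graphs.

## V. Rank two extension of nondegenerate data

**Theorem 3 (Rank two).** *Let $T(\mathcal R)\succ0$. Problem $\mathrm P_2$ is solvable if and only if $\bar{\mathcal G}$ is bipartite and one of the following holds:*

*(a) $\bar{\mathcal G}$ is connected, and all prescribed lags between its two colour classes vanish;*

*(b) $\bar{\mathcal G}$ is disconnected.*

*Proof.* ⇒: All rows of $W$ are nonzero. By Lemma 1, rows two steps apart in $\bar{\mathcal G}$ are parallel. An odd cycle would give two nonzero rows that are both parallel and orthogonal, so $\bar{\mathcal G}$ is bipartite. If it is connected, the rows in each colour class are parallel to each other and orthogonal to those of the other class. Then $\Phi^{-1}$, and hence $\Phi$, is block diagonal.

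⇐: In case (a), apply (A1) and Theorem 2 to each colour class and use two independent sources.

In case (b), rescale so that $\sigma=1$. Let the components of $\bar{\mathcal G}$ have colour classes $U_\kappa\ne\emptyset$ and $V_\kappa$, where $V_\kappa$ may be empty.

*Step 1: one frequency.* Call a unit vector $\xi\in\mathbb C^p$ *generic* if, for every $\kappa$, the numbers $\alpha_\kappa=\|\xi_{U_\kappa}\|^2$ and $\beta_\kappa=\|\xi_{V_\kappa}\|^2$ satisfy $\alpha_\kappa>0$ and $\alpha_\kappa\ne\beta_\kappa$. For such a vector and nonzero real numbers $\tau_\kappa$, define $\eta$ by

$$\eta_{U_\kappa}=\tau_\kappa\,\xi_{U_\kappa},\qquad \eta_{V_\kappa}=-\xi_{V_\kappa}/\tau_\kappa^*. \tag{2}$$

Then

$$\xi^*\eta=\sum_\kappa\frac{\alpha_\kappa\tau_\kappa^2-\beta_\kappa}{\tau_\kappa},\qquad
\|\eta\|^2-1=\sum_\kappa\frac{(\tau_\kappa^2-1)(\alpha_\kappa\tau_\kappa^2-\beta_\kappa)}{\tau_\kappa^2}.$$

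Restrict $\tau_\kappa^2$ to lie strictly between $1$ and $\beta_\kappa/\alpha_\kappa$. Every term of the second sum is then negative. Each term of the first sum is nonzero, is odd in $\tau_\kappa$, and tends to zero as $\tau_\kappa^2\to\beta_\kappa/\alpha_\kappa$. It therefore takes all sufficiently small nonzero values. There are at least two terms, so we can arrange that $\xi^*\eta=0$ and $\|\eta\|<1$.

*Step 2: interpolation.* By Lemma 6 in the Appendix and a small perturbation, $\mathcal R$ is surrounded by atoms $\mathcal A_\nu=\mathcal A(\theta_\nu,\xi_\nu)$ with distinct $\theta_\nu$ and generic unit vectors $\xi_\nu$. Choose real polynomials $\xi(z)$ and $\tau_\kappa(z)$ whose values at $e^{\mathrm i\theta_\nu}$ are $\xi_\nu$ and the corresponding numbers from Step 1. Define $\eta(z)$ by (2), and put

$$K=\Big(\prod_\kappa\tau_\kappa\tau_\kappa^*\Big)(\xi\xi^*+\eta\eta^*).$$

This is a Laurent polynomial density of rank at most two. Its entries vanish on $U_\kappa\times V_\kappa$, and hence on all non-edges of $\mathcal G$. Let $\lambda_1\ge\lambda_2$ be its two largest eigenvalues, which are even continuous functions of $\theta$. At $\theta_\nu$ we have $\lambda_1>\lambda_2$, and $\xi_\nu$ is a leading eigenvector.

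For an even continuous function $\rho\ge0$ with $\rho\lambda_1<1$, define

$$\Psi_\rho=(I-\rho K)^{-1}-I.$$

This density has rank at most two, and $(I+\Psi_\rho)^{-1}=I-\rho K$ has the required zeros. By (A2), it suffices to find a trigonometric polynomial $\rho$ of this kind with $\operatorname{lags}(\Psi_\rho)=\mathcal R$.

*Step 3: approximate matching.* Since the atoms surround $\mathcal R$, there are $\epsilon>0$ and positive affine functions $\gamma_\nu(\mathcal X)$ on the ball $\|\mathcal X\|\le\epsilon$ of $\mathcal L(p,n)$ such that

$$\sum_\nu\gamma_\nu(\mathcal X)\mathcal A_\nu=\mathcal R+\mathcal X.$$

For small $\delta$, let $\chi_\nu\ge0$ be an even continuous function of integral one, supported within $\delta$ of $\pm\theta_\nu$. Put

$$\varphi_{\mathcal X}=\sum_\nu\gamma_\nu(\mathcal X)\chi_\nu,\qquad
\rho_{\mathcal X}=\frac{\varphi_{\mathcal X}}{(1+\varphi_{\mathcal X})\lambda_1},$$

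with $\rho_{\mathcal X}=0$ off these supports. Then $\Psi_{\rho_{\mathcal X}}$ equals $\varphi_{\mathcal X}$ times the leading eigenprojection of $K$, plus a remainder. The remainder vanishes off the supports and has norm at most $\lambda_2/(\lambda_1-\lambda_2)$ on them. Its lags are therefore $O(\delta)$. The eigenprojection is continuous near $\pm\theta_\nu$, so for sufficiently small $\delta$,

$$\|\operatorname{lags}(\Psi_{\rho_{\mathcal X}})-\mathcal R-\mathcal X\|\le\epsilon/2\qquad\text{for all }\|\mathcal X\|\le\epsilon. \tag{3}$$

*Step 4: exact matching.* Fix this $\delta$. The function $\rho_{\mathcal X}(\theta)$ is jointly continuous on a compact set, and $\sup\rho_{\mathcal X}\lambda_1<1$. Its Fejér means in $\theta$ are even, nonnegative and continuous in $\mathcal X$, and they converge uniformly in both variables. A Fejér mean $\hat\rho_{\mathcal X}$ of large fixed degree therefore satisfies $\hat\rho_{\mathcal X}\lambda_1<1$, and satisfies (3) with $\epsilon$ in place of $\epsilon/2$. The continuous map

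$$\mathcal X\mapsto\mathcal R+\mathcal X-\operatorname{lags}(\Psi_{\hat\rho_{\mathcal X}})$$

thus sends the ball into itself. By Brouwer's theorem it has a fixed point, at which the lags equal $\mathcal R$. ∎

## VI. Undecidability from rank two on

**Theorem 4 (Undecidability).** *Fix $l\ge2$, $n\ge1$ and a rational $\sigma^2>0$. There are explicit integer lists $\mathcal R^{(N)}\in\mathcal L(20N+l,n)$, $N\ge1$, with the following property. From any polynomial $F$ in several unknowns with coefficients in $\mathbb Z[z^{-1}]$, one can compute $N$ and a graph $\mathcal G$ for which these statements are equivalent:*

*(a) $F$ has a zero in $\mathbb F$;*

*(b) $\mathrm P_l$ is solvable for $\mathcal R^{(N)}$ and $\mathcal G$;*

*(c) it has a solution $W=\begin{bmatrix}H\\ I_l\end{bmatrix}$ in which $H$ is a polynomial in $z^{-1}$.*

*In particular, $\mathrm P_l$ is undecidable.*

The last assertion follows from the equivalence and Denef's theorem (A3). It also holds for every class of models between those in (c) and those in (b), such as the class used in [1], with autoregressive $y_l$ and rational $H$.

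The implication (c)⇒(b) is trivial. We construct the instance in Subsection A, prove (b)⇒(a) in Subsection B, and prove (a)⇒(c) in Subsection C.

### A. Construction of the data and the graph

**Normal form.** We first replace $F=0$ by a system in *nonzero* unknowns $x_0,x_1,\dots\in\mathbb F$, with equations of the forms

$$x_h=z^{-1}x_i,\qquad x_h=x_i+x_j,\qquad x_0x_h=x_ix_j. \tag{4}$$

Call an element of $\mathbb F$ positive if it is positive for large real $z$. Every element is a difference of two positive ones. Substitute a difference of two new unknowns for each unknown of $F$, move the negative terms across, and add $1$ to both sides. Both sides are now nonzero polynomials in $z^{-1}$ and the unknowns, with nonnegative integer coefficients.

Evaluate each side one operation at a time, starting from the unknowns and $x_0=1$, and introduce an unknown for each intermediate result. Express the equality of the two final results $x_h,x_i$ as $x_0x_h=x_ix_0$. A zero of $F$ then gives a solution of (4) with all entries positive. Conversely, the system is homogeneous, so any solution with nonzero entries can be divided by $x_0$ to give a zero of $F$.

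**Nodes and data.** There are $l$ key nodes $k_1,\dots,k_l$ and $N$ *cells*. A cell has ten *primary nodes* $a_1,a_2,b_1,b_2,c_1,\dots,c_6$, and one *twin* for each of them. The nodes $c_1,\dots,c_6$ are called *ports*. Let $L(z)$ be the $10\times4$ matrix that expresses the primary nodes in terms of $a_1,a_2,b_1,b_2$ according to

$$\begin{aligned}
c_1&=a_1+b_1, & c_2&=a_1+b_2, & c_3&=a_2+b_1,\\
c_4&=a_2+b_2, & c_5&=a_1+b_1+b_2,\quad & c_6&=a_1+z^{-1}b_1.
\end{aligned} \tag{5}$$

Define $\mathcal R^{(N)}$ as the lags of a block diagonal density. Its blocks are $LL^*$ on the primary nodes of each cell, $(LL^*)'$ on the twins of each cell, and $I_l$ on the key nodes. These data depend on $F$ only through $N$.

**Labels.** For each equation (4), take new cells and label their ports $(c_1,\dots,c_6)$ as in Table I. A dot means no label. The labels $x_i$ are common to the whole system, while $u_1,\dots,u_5$ are new for each equation.

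*Table I. Cells assigned to an equation.*

| Equation | Labels of the cells |
|---|---|
| $x_h=z^{-1}x_i$ | $(x_i,\cdot,\cdot,\cdot,\cdot,x_h)$ |
| $x_h=x_i+x_j$ | $(x_i,u_1,\cdot,\cdot,u_2,\cdot)$, $(x_j,u_2,\cdot,\cdot,u_3,\cdot)$, $(x_h,u_1,\cdot,\cdot,u_3,\cdot)$ |
| $x_0x_h=x_ix_j$ | $(x_0,u_1,u_3,u_4,\cdot,\cdot)$, $(x_i,u_2,u_3,u_4,\cdot,\cdot)$, $(x_j,u_1,u_3,u_5,\cdot,\cdot)$, $(x_h,u_2,u_3,u_5,\cdot,\cdot)$ |

**Graph.** The non-edges of $\mathcal G$ are the following.

- (N1) The pair $\{k_1,k_2\}$, and every pair containing one of $k_3,\dots,k_l$.
- (N2) The pairs $\{a_j,k_2\}$ and $\{b_j,k_1\}$, $j=1,2$, in every cell.
- (N3) Every pair formed by a labelled port and the twin of a port with the same label. This includes each labelled port with its own twin.

### B. From a model to a solution of the equations

Suppose $W$ solves the instance, and denote each row of $W$ by the name of its node. All rows are nonzero, because the prescribed variances are positive.

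Each relation in (5) has the form $v(z)L(z)=0$, where the row $v$ has degree at most one in $z^{-1}$. Let $P$ consist of the ten primary rows of a cell. The integral $\int vPP^*v^*$ depends only on the lags $0$ and $1$ of $PP^*$. It therefore equals $\int vLL^*v^*=0$. Hence $vP=0$, which means that the rows themselves satisfy (5).

By (N1) and Lemma 1, the key rows form an orthogonal basis of $\mathbb F^{1\times l}$, and all cell rows lie in the plane spanned by $k_1,k_2$. By (N2), each $a_j$ is a nonzero multiple of $k_1$, and each $b_j$ is a nonzero multiple of $k_2$.

Define the *slope* of $\alpha k_1+\beta k_2$ to be $\beta/\alpha$. By (5), the ports of a cell have well-defined slopes $s_1,\dots,s_6\in\mathbb F$. All are nonzero, except possibly $s_5$, and

$$s_1s_4=s_2s_3,\qquad s_5=s_1+s_2,\qquad s_6=z^{-1}s_1. \tag{6}$$

By (N3), two ports with the same label are orthogonal to a common twin. They have equal slopes by Lemma 1(b). Assign this slope to the label, and apply (6) to the rows of Table I.

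- The first row gives $x_h=z^{-1}x_i$.
- The second gives $x_h+u_1=u_3=x_j+x_i+u_1$.
- The third gives $x_i/x_0=u_2/u_1=x_h/x_j$.

The labels $x_i$ occur only on the ports $c_1$ and $c_6$, so their values are nonzero. They solve (4), which proves (b)⇒(a).

### C. From a solution of the equations to a model

Let $x_0,x_1,\dots$ be a solution of (4) with nonzero entries.

*Step 1: free parameters.* Let $f_1,f_2,f_3$ be nonzero real polynomials, to be chosen in Step 2. In a cell whose first port has the label $x$, put $s_1=f_1x$, $s_3=f_3$, and

$$s_2=\begin{cases}
f_2+f_1x_i&\text{if $c_2$ has the label $u_2$ of an equation }x_h=x_i+x_j,\\
f_2\,x_i/x_0&\text{if $c_2$ has the label $u_2$ of an equation }x_0x_h=x_ix_j,\\
f_2&\text{otherwise.}
\end{cases}$$

Define $s_4,s_5,s_6$ by (6). Ports with equal labels then receive equal values. Indeed, every label $x$ receives $f_1x$. In an addition, $u_1,u_2,u_3$ receive $f_2$, $f_2+f_1x_i$, $f_2+f_1x_h$. In a multiplication, $u_1,\dots,u_5$ receive

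$$f_2,\qquad \frac{f_2x_i}{x_0},\qquad f_3,\qquad \frac{f_2f_3}{f_1x_0},\qquad \frac{f_2f_3}{f_1x_j}.$$

Consider a point of the circle where no $x_i$ has a zero or a pole. At that point, the values of $s_1,s_2,s_3$ in any one cell can be prescribed arbitrarily by choosing the values of $f_1,f_2,f_3$.

*Step 2: whitening each cell.* Let $\mathcal B\subset\mathcal L(4,n+1)$ be the subspace of block diagonal lists with two $2\times2$ blocks. Consider its elements

$$\mathcal A(\theta,\xi)\oplus\mathcal A(\theta,\eta),\qquad \xi,\eta\in\mathbb C^2, \tag{7}$$

where the atoms now run up to lag $n+1$. Apply Lemma 6 to $(I_2,0,\dots,0)$, and use the resulting atoms once with $\eta=0$ and once with $\xi=0$. This gives a finite family of the form (7) that surrounds $\mathcal I=(I_4,0,\dots,0)$ in $\mathcal B$.

Give every cell its own small perturbation of this family. We can arrange that all entries of all $\xi,\eta$ are nonzero, that the frequencies are distinct within and across cells, and that they avoid the zeros and poles of the $x_i$. By Step 1 and interpolation, we can choose $f_1,f_2,f_3$ so that each cell satisfies, at each of its own frequencies,

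$$s_1=\eta_1/\xi_1,\qquad s_2=\eta_2/\xi_1,\qquad s_3=\eta_1/\xi_2.$$

For a given cell, put

$$X=\Delta\begin{bmatrix}1&0\\ s_1/s_3&0\\ 0&s_1\\ 0&s_2\end{bmatrix},$$

where $\Delta$ is the least common denominator of the displayed entries. Then $X$ is a polynomial matrix. At each frequency of the cell, $\Delta$ is nonzero and $XX^*$ is a positive multiple of $\xi\xi^*\oplus\eta\eta^*$.

Let $\varphi$ run over the nonnegative even trigonometric polynomials. The lags $0,\dots,n+1$ of $\varphi XX^*$ form a convex cone in $\mathcal B$. Fejér kernels centred at $\pm\theta$ show that the closure of this cone contains the cell's family (7). Hence the cone contains $\mathcal I$. By the Fejér–Riesz theorem, the corresponding $\varphi$ equals $\mu\mu^*$ for a real polynomial $\mu$.

Take $P=\mu LX$ as the primary rows of the cell. Since $L$ has degree one in $z^{-1}$, the densities $PP^*$ and $LL^*$ have the same lags $0,\dots,n$. The rows $a_j$ are multiples of $(1,0)$, the rows $b_j$ are multiples of $(0,1)$, and the port $c_j$ has slope $s_j$.

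*Step 3: twins.* If a primary node has the row $g=(g_1,g_2)$, give its twin the row $\tilde g=(-g_2^*,g_1^*)$. For any two such rows $g,f$, direct calculation gives

$$\tilde g\tilde f^*=fg^*,\qquad g\tilde g^*=0,\qquad g^*g+\tilde g^*\tilde g=(gg^*)I_2. \tag{8}$$

By the first identity, the twins of a cell have the density $(PP^*)'$, and hence the prescribed lags.

*Step 4: separation in time.* We now have $2N$ blocks of ten Laurent polynomial rows. Multiply each block by its own power of $z^{-1}$. Choose the powers so that every block is a polynomial in $z^{-1}$, and so that the exponent ranges of the blocks are more than $n$ apart from each other and from $0$.

This changes neither the slopes nor the lags within a block. Stack the blocks and append $l-2$ zero columns to obtain $H$, and let $W=\begin{bmatrix}H\\ I_l\end{bmatrix}$. All cross lags of absolute value at most $n$ between different blocks, or between a block and the key nodes, are zero. Thus $\operatorname{lags}(WW^*)=\mathcal R^{(N)}$.

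*Step 5: topology.* The last two identities in (8) are unaffected by the delays. Hence

$$W^*W=\operatorname{diag}\big((1+\psi)I_2,\ I_{l-2}\big),\qquad \psi=\sum_{g\ \text{primary}}gg^*.$$

The form (1) is therefore diagonal, which gives the orthogonalities (N1) and (N2). On the first two coordinates it is a scalar multiple of $gf^*$, so each port is orthogonal to its twin. Ports with equal labels are parallel, which gives (N3). By Lemma 1, $W$ solves the instance. This proves (a)⇒(c) and completes the proof of Theorem 4. ∎

### D. Consequences

**Corollary 5.** *Fix $l$, $n$ and $\sigma^2$ as in Theorem 4.*

*(a) No computable function of $N$ bounds the least order of a solution over the solvable instances with data $\mathcal R^{(N)}$.*

*(b) The problem remains undecidable if the topology must equal $\mathcal G$ exactly.*

*(c) The problem remains undecidable if lags are prescribed only on the diagonal and on the edges of $\mathcal G$, as in [5].*

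*Proof.* (a) For fixed $d$, the existence of a solution of order at most $d$ is a first-order statement over $\mathbb R$ about the matrices of a state space realization and its state covariance. Indeed, stability is a semialgebraic condition, while the Lyapunov equation, the lag conditions and the vanishing of cofactors of $\Phi$ are polynomial identities. This statement is decidable by (A4). A computable bound would therefore decide the instances of Theorem 4.

(b) An algorithm for the exact problem, applied to each of the finitely many spanning subgraphs of $\mathcal G$, would decide $\mathrm P_l$.

(c) Subsection B uses only the variances and the lags among the primary nodes of a single cell. These nodes form a clique of $\mathcal G$. ∎

## VII. Examples

In both examples, $l=2$ and $n=1$.

### A. Example 1: an obstruction at one noise level

The system $x_1=z^{-1}x_0$, $x_0x_1=x_2^2$ gives five cells and 102 nodes. The instance is unsolvable, because $z^{-1}$ is not a square in $\mathbb F$.

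It becomes solvable if the graph is dropped, by Theorem 2. It also becomes solvable if the rank restriction is dropped, by the block diagonal density that defines the data.

Now keep the measured lags fixed and assume any smaller positive noise variance. The data become nondegenerate. The graph $\bar{\mathcal G}$ is bipartite, with $k_1$, the nodes $a_j$ and the ports on one side. It is disconnected, because the twin of $a_1$ is isolated in it. By Theorem 3, a rank two model exists.

This last argument applies to every instance of Theorem 4 with $l=2$. For the given measured lags, the set of feasible noise variances is always $(0,\sigma^2)$ or $(0,\sigma^2]$, and no algorithm can tell which.

### B. Example 2: a model of exponential order

Consider $x_1=z^{-1}x_0$ and $x_0x_{j+1}=x_j^2$ for $j=1,\dots,J$. The instance has $80J+22$ nodes and is solvable. In any solution of order $d$, the slope of a port $c$ is $\det(k_1,c)/\det(c,k_2)$.

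Every minor of $W$ is a polynomial of degree at most $d$ divided by the pole polynomial of $W$. A quotient of two slopes therefore has degree at most $2d$. Since $x_{J+1}/x_0=z^{-2^J}$, we obtain $d\ge2^{J-1}$. Without the graph, Theorem 2 matches the same data with order at most twice the number of nodes.

## VIII. Conclusion

We have studied covariance extension for a whole low rank graphical model. The problem is decidable for rank one, and has an explicit solvability criterion for rank two with nondegenerate data. For every rank from two on it is undecidable, and the order of its solutions admits no computable bound. Prescribing the degrees in advance, as in [1], restores decidability, but no computable choice of degrees covers all solvable instances.

The undecidability result concerns exact matching of degenerate data with a known noise variance. It does not exclude approximate or statistical identification. We leave open the decidability of the problem for nondegenerate data with $l\ge3$, and for data consisting of $R_0$ alone.

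## Appendix: Some useful results

We use the following published results.

**(A1)** [17] Every $\mathcal R\in\mathcal L(p,n)$ with $T(\mathcal R)\succ0$ is the list of lags of a stable autoregressive process, and hence of a density.

**(A2)** [18] Every density with entries in $\mathbb F$ and rank at most $l$ equals $WW^*$ for some proper stable $W\in\mathbb F^{p\times l}$.

**(A3)** [10] Let $\Bbbk$ be a formally real field and $s$ an indeterminate. No algorithm decides whether a polynomial in several unknowns with coefficients in $\mathbb Z[s]$ has a zero in $\Bbbk(s)$. We take $\Bbbk=\mathbb R$ and $s=z^{-1}$.

**(A4)** [19] The first-order theory of the ordered field $\mathbb R$ is decidable.

The next lemma is a standard fact about moment cones, in the form needed above.

**Lemma 6.** *If $T(\mathcal R)\succ0$, then finitely many atoms surround $\mathcal R$ in $\mathcal L(p,n)$.*

*Proof.* Let $\mathcal C$ be the convex cone generated by the atoms. Riemann sums and eigenvalue decompositions show that its closure contains the lags of every density. By (A1), the closure contains the open set $\{T\succ0\}$. A convex set in a finite-dimensional space has the same interior as its closure, so $\mathcal R$ is interior to $\mathcal C$. Take a full-dimensional simplex in $\mathcal C$ with barycentre $\mathcal R$, and write its vertices as positive combinations of atoms. These atoms surround $\mathcal R$. ∎
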